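# An Equivalence Principle for Sparse and Low-Spread Representations in Complex Dictionaries with up to 2n − 1 Atoms in General Position

Claude

*Autonomous unpublished manuscript*

**ABSTRACT:** Balan, Rosca and Rickard associated an $l^1$-penalized least squares problem with the $l^0$-penalized problem of an invertible complex matrix, so that each support is selected by both problems on an open set of data. They left open the redundant case and the size of these agreement regions. We extend the principle to every dictionary of $m$ atoms in general position in $\mathbf C^n$ with $n\le m\le 2n-1$, and to all supports of size at most $n$, with no incoherence assumption. For one associated $l^1$ problem, each agreement region contains a ball of radius $\sqrt\mu$, where $\mu$ is the $l^0$ weight. This radius is optimal for supports of size less than $n$. For a second one, obtained by rescaling the atoms, each agreement region fills a positive fraction of its $l^0$ region and asymptotically all of its $l^1$ region. The bound $2n-1$ is exact if the $l^1$ minimizer must be unique on the agreement regions and the regions of all supports of sizes $1$ to $n$ must be unbounded. Indeed, no $l^1$ problem achieves this for a union of two orthonormal bases, even after linear preprocessing of the data.

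**Key words:** sparse signal; redundant dictionary; $l^0$ penalty; complex lasso; amoeba

## I. INTRODUCTION

Suppose that we observe $x=As+v\in\mathbf C^n$ and wish to estimate $s\in\mathbf C^m$. Here $v$ is noise and $A$ is a known $n\times m$ matrix of rank $n$, called the dictionary. Its columns $a_1,\dots,a_m$ are the atoms. A sparse estimate is obtained from

$$\min_{s\in\mathbf C^m}\ \|x-As\|^2+\mu\|s\|_0, \tag{1}$$

where $\mu>0$, $\|\cdot\|$ is the Euclidean norm, and $\|s\|_0=|\operatorname{supp}(s)|$. The difficulty of (1) lies in choosing the support, since least squares then supplies the coefficients. One may try to read the support off a convex, or low-spread, problem

$$\min_{s\in\mathbf C^m}\ \|x-Bs\|^2+\lambda\|s\|_1, \tag{2}$$

with $B\in\mathbf C^{n\times m}$ and $\lambda>0$ fixed before $x$ is seen.

Balan et al. (2005, Theorem 3) treated $m=n$. For $B=(A^{-1})^*$ and a suitable $\lambda$, their theorem gives, for each $I\subset\{1,\dots,n\}$, a nonempty open set of data on which both problems select $I$. They closed with two questions: how large are these sets, and what happens when $m>n$?

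Their matrix $B$ is the dual basis of $A$, and a redundant dictionary has no dual basis. However, up to $2n-1$ complex atoms in general position can be rescaled so as to become linearly independent over the *real* numbers. We show that this is enough. A real dual basis yields agreement regions that contain balls of radius $\sqrt\mu$. The rescaled atoms themselves yield regions whose volume grows at the largest possible rate. With $2n$ atoms, the second conclusion can fail for every $l^1$ problem.

Section II reviews earlier work. Section III collects the statements, and Section IV proves them. Section V gives two examples, and Section VI concludes.

## II. RELATED WORK

Donoho and Huo (2001) and Elad and Bruckstein (2002) proved noiseless $l^0$–$l^1$ equivalence for sufficiently sparse signals in a pair of incoherent orthonormal bases. Fuchs (2005), Donoho et al. (2006) and Tropp (2006) obtained versions with noise. When $m$ is about $2n$, their coherence conditions cover supports of size $O(\sqrt n)$.

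Randomness permits larger supports. Candès and Plan (2009) reach most supports of order $n/\log m$ in incoherent, nearly tight dictionaries, and Wainwright (2009) finds a threshold of this order for Gaussian dictionaries. Without noise, Gaussian dictionaries allow supports up to a fraction of $n$ determined by $m/n$ (Donoho and Tanner, 2009). Jia and Rohe (2015) improve support recovery by preprocessing the data linearly.

These results cover all or most sign patterns on the supports that they treat. The principle studied here asks for less on each support, namely an open set of data. In exchange it concerns every support up to size $n$, in dictionaries that may be arbitrarily coherent. We know of no earlier theorem of this scope for redundant dictionaries.

The closest work concerns the *accessible* models of the real lasso, that is, the signed supports selected for some data. Sepehri and Harris (2015) and Schneider and Tardivel (2022) characterize them through faces of polytopes. Sepehri and Harris also describe each selection region as a face plus a cone, and count faces to show that most large signed models are inaccessible in sufficiently redundant random designs. Our volume estimate uses a complex analogue of that description, and Section V uses the same kind of count. For the minimizers of (1) see Nikolova (2013). Malgouyres and Nikolova (2008) measure the corresponding data sets for the constrained $l^0$ problem.

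We borrow two further tools. The *amoeba* of a subspace of $\mathbf C^m$ is its image under $z\mapsto(\log|z_j|)_j$, and Draisma et al. (2024, Theorem 1.3.1) determined its dimension. Lemma 7 below is the full-dimensional case of their theorem. We include a short proof, whose differentiation step parallels their Proposition 2.2.3. The other tool, used only in Proposition 5, is the exponentially long lasso path of Mairal and Yu (2012).

## III. MAIN RESULTS

For $I\subset\{1,\dots,m\}$ let $X_I=\operatorname{span}_{\mathbf C}\{a_i: i\in I\}$. Call $I$ *independent* if $\dim X_I=|I|$. A minimizer of (1) always has independent support, since otherwise an atom could be dropped without changing the fit.

Besides (2), we consider the wider class of problems

$$\min_{s\in\mathbf C^m}\ \|Cx-Bs\|^2+\lambda\|s\|_1,\qquad B\in\mathbf C^{N\times m},\quad C\in\mathbf C^{N\times n}, \tag{3}$$

with $N$ arbitrary. This class accommodates positive weights in the penalty, linear preprocessing, and an added Tikhonov term. Given (2) or (3), define

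$$\begin{aligned}
F_I&=\{x:\ \text{some minimizer of (1) has support } I\},\\
E_I&=\{x:\ \text{the } l^1 \text{ problem has a unique minimizer, and its support is } I\},\\
D_I&=E_I\cap F_I .
\end{aligned}$$

We call $D_I$ the *agreement region* of $I$. Uniqueness in $E_I$ is automatic when $B$ is invertible. In general it has to be required, since otherwise a matrix with equal columns would select every nonempty support at once.

Write $V_R(Z)$ for the Lebesgue measure of $\{x\in Z:\|x\|\le R\}$. The first statement shows how large an agreement region could be.

**Proposition 1.** *Let $I$ be independent and $k=|I|$. Let $Y_I$ be the union of the spaces $X_J$ with $|J|\le k$ and $X_J\ne X_I$.*

*(i) Every $x\in F_I$ has $\operatorname{dist}(x,X_I)^2\le(n-k)\mu$. Hence $V_R(F_I)=O(R^{2k})$ as $R\to\infty$.*

*(ii) If $k<n$, then $F_I$ contains no ball of radius greater than $\sqrt\mu$.*

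*(iii) If $\operatorname{dist}(x,X_I)^2<\mu$ and $\operatorname{dist}(x,Y_I)^2>(k+1)\mu$, then $x\in F_I$. If moreover $X_I$ contains no atom indexed outside $I$, the minimizer of (1) is unique.*

The distance to the empty set is taken to be infinite. Our hypothesis on the dictionary is

$$|S|\le 2\dim X_S-1\qquad\text{for every nonempty } S\subset\{1,\dots,m\}. \tag{4}$$

Say that $A$ is in *general position* if any $n$ atoms are linearly independent. For such a dictionary, (4) says exactly that $m\le 2n-1$.

**Theorem 2.** *Let $A\in\mathbf C^{n\times m}$ have rank $n$ and satisfy (4), and consider problem (2).*

*(a) There are $B\in\mathbf C^{n\times m}$ and $\kappa_1>0$, depending only on $A$, such that whenever $\lambda\ge\kappa_1\sqrt\mu$, the region $D_I$ contains an open ball of radius $\sqrt\mu$ for every independent $I$.*

*(b) For almost every $u\in\mathbf C^n$, the matrix $B$ with columns $a_j/(u^*a_j)$ has the following property. There is $\kappa_2=\kappa_2(A,u)>0$ such that whenever $0<\lambda\le\kappa_2\sqrt\mu$, for every independent $I$ the region $D_I$ has nonempty interior, $V_R(D_I)$ is of exact order $R^{2|I|}$, and*

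$$\liminf_{R\to\infty}\frac{V_R(D_I)}{V_R(F_I)}>0,\qquad \lim_{R\to\infty}\frac{V_R(D_I)}{V_R(E_I)}=1. \tag{5}$$

The second limit says that, among the data for which (2) returns $I$, this answer is optimal for (1) outside a set of density zero. The next result shows that the $-1$ in (4) cannot be removed from part (b).

**Theorem 3.** *Suppose that two disjoint sets $I_1,I_2$ each index an orthonormal basis of $\mathbf C^n$ among the atoms. Take any $\mu>0$ and any problem (3). If $D_{\{j\}}$ is unbounded for every $j\in I_1\cup I_2$, then $E_{I_1}$ or $E_{I_2}$ is empty.*

**Corollary 4.** *Let $m\ge n\ge1$ and $\mu>0$. The following are equivalent.*

*(i) Every $A\in\mathbf C^{n\times m}$ in general position admits a problem (2) for which all $D_I$ with $1\le|I|\le n$ are unbounded and have nonempty interior.*

*(ii) The same holds with (3) in place of (2).*

*(iii) $m\le2n-1$.*

Unboundedness cannot be dropped from (ii):

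**Proposition 5.** *Let $A\in\mathbf C^{n\times m}$ have rank $n$ and nonzero columns, with $m$ arbitrary. There are $B\in\mathbf C^{m\times m}$, $C\in\mathbf C^{m\times n}$ and $\kappa>0$ such that, for problem (3) with $\lambda\ge\kappa\sqrt\mu$, the region $D_I$ contains an open ball of radius $\sqrt\mu$ for every independent $I$.*

**Remark 6.** Consider the choice $m=n$, $B=(A^{-1})^*$ of Balan et al. (2005). Its $j$th column is orthogonal to every atom other than $a_j$. By Lemma 11 below, $D_{\{j\}}$ is therefore bounded, for every $\lambda$, unless $a_j$ is orthogonal to all the other atoms. Thus Theorem 2(b) improves the size of the regions even for square dictionaries.

Both constructions in Theorem 2 start from the following fact.

**Lemma 7** (Draisma et al., 2024). *If (4) holds, then for almost every $u\in\mathbf C^n$ the vectors $\alpha_j(u)=a_j/(u^*a_j)$, $1\le j\le m$, are linearly independent over $\mathbf R$.*

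## IV. PROOF OF RESULTS

**Proof of Lemma 7.** By (4) no atom is zero, so $\Omega=\{u: u^*a_j\ne0\text{ for all }j\}$ is open and has full measure. Call $S$ *free* if $(\alpha_j(u))_{j\in S}$ is independent over $\mathbf R$ for some $u\in\Omega$. The real Gram determinant is a rational function of the real coordinates of $u$. Hence, for a free set, independence holds on an open set of full measure.

Suppose that $\{1,\dots,m\}$ is not free, and take a minimal nonfree set $S$. On an open dense set $\Omega'$, every proper subfamily of $(\alpha_j(u))_{j\in S}$ is independent. There the real relation $\sum_{j\in S}\rho_j(u)\alpha_j(u)=0$ is unique up to scale, and all its coefficients are nonzero.

The map $\Phi_S(u)=(\log|u^*a_j|)_{j\in S}$ has differential

$$d\Phi_S(u)\,\delta=\big(\operatorname{Re}\,\delta^*\alpha_j(u)\big)_{j\in S}. \tag{6}$$

On $\Omega'$ its range is $\rho(u)^\perp$, so its rank is constantly $|S|-1$. Fix $u_0\in\Omega'$. By the constant rank theorem, $\Phi_S$ maps a neighborhood of $u_0$ onto a hypersurface whose normal at $\Phi_S(u)$ is $\rho(u)$. Moreover, every $\delta\in\ker d\Phi_S(u_0)$ is the velocity at $u_0$ of a curve $u(t)$ on which $\Phi_S$ is constant. The normal direction does not change along this curve. So, with $\rho=\rho(u_0)$,

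$$\sum_{j\in S}\rho_j\,\alpha_j(u(t))=0 .$$

Differentiating at $u_0$ gives $\sum_j\rho_j(\delta^*\alpha_j)\alpha_j=0$. By (6), $\delta^*\alpha_j=\mathrm i\eta_j$ with $\eta_j$ real. Hence $(\rho_j\eta_j)_j$ is again a real relation, and all $\eta_j$ equal one number $\eta$. It follows that $\delta+\mathrm i\eta u_0\perp X_S$.

The kernel therefore has real dimension at most $2(n-\dim X_S)+1$. This gives $|S|-1\ge2\dim X_S-1$, contrary to (4). □

We next describe the two optimization problems separately. Theorem 2 will then follow by placing points of $E_I$ near $X_I$ and far from $Y_I$.

**Proof of Proposition 1.** Put $\varphi(J)=\operatorname{dist}(x,X_J)^2+\mu|J|$. A vector with support $J$ has cost at least $\varphi(J)$ in (1), and a least squares fit on $J$ has cost at most $\varphi(J)$. Thus the optimal value is $\min_J\varphi(J)$, and the support of any minimizer minimizes $\varphi$.

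Let $x\in F_I$. Comparing $I$ with a basis of atoms gives $\varphi(I)\le n\mu$, which proves (i). If $k<n$, choose $a_j\notin X_I$ and a unit vector $q\in X_{I\cup\{j\}}$ orthogonal to $X_I$. The inequality $\varphi(I)\le\varphi(I\cup\{j\})$ reads $|q^*x|^2\le\mu$, which proves (ii).

Under the assumptions of (iii), $\varphi(I)<(k+1)\mu$. On the other hand, $\varphi(J)\ge(k+1)\mu$ if $|J|>k$, and also if $|J|\le k$ and $X_J\neq X_I$. So $\varphi$ is minimized exactly by the sets $J$ with $|J|=k$ and $X_J=X_I$. The least squares fit on $I$ is then optimal. Its support has $k$ elements, so it equals $I$. If $X_I$ contains no other atom, $I$ is the only optimal support, and the fit on $I$ is unique. □

Now consider (3), of which (2) is a special case. Let $b_j$ be the columns of $B$, let $B_I$ be the submatrix indexed by $I$, and put $\tau=\lambda/2$ and $\operatorname{sgn}z=z/|z|$. By the subgradient condition, $s$ is a minimizer if and only if its residual $r=Cx-Bs$ satisfies

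$$b_j^*r=\tau\operatorname{sgn}s_j\quad\text{if } s_j\ne0,\qquad |b_j^*r|\le\tau\quad\text{if } s_j=0. \tag{7}$$

Scaling $x$, $s$ and $\lambda$ together shows that $E_I(\lambda)=\lambda E_I(1)$, where the argument displays the dependence on $\lambda$.

**Definition 8.** Suppose that $B_I$ is injective. A point $x$ is *regular for $I$* if some $s$ with support $I$ satisfies (7) with strict inequality for all $j\notin I$.

**Lemma 9.** *The points regular for $I$ form an open subset of $E_I$.*

**Proof.** By strict convexity of the squared norm, all minimizers have the same residual. At a regular point, (7) then forces all of them to vanish outside $I$, and they coincide because $B_I$ is injective.

The problem restricted to vectors vanishing outside $I$ is strongly convex, so its minimizer is continuous in $x$. Near a regular point its entries on $I$ stay nonzero, so it satisfies the equalities in (7). The strict inequalities persist by continuity. □

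In particular, $0$ is an interior point of $E_\emptyset$.

**Lemma 10.** *Let $I$ be independent. If $X_I$ contains an interior point of $E_I(1)$, then there is $\kappa>0$ such that $D_I$ contains an open ball of radius $\sqrt\mu$ whenever $\lambda\ge\kappa\sqrt\mu$.*

**Proof.** The set $X_I\cap Y_I$ is a finite union of proper subspaces of $X_I$. We may therefore choose the interior point $y$ in $X_I\setminus Y_I$. Take $0<\delta\le\operatorname{dist}(y,Y_I)$ such that the open ball of radius $\delta$ about $y$ lies in $E_I(1)$, and put $\kappa=(1+\sqrt{n+1})/\delta$.

Let $\lambda\ge\kappa\sqrt\mu$ and $\|x-\lambda y\|<\sqrt\mu$. Then $x\in E_I(\lambda)$, $\operatorname{dist}(x,X_I)<\sqrt\mu$, and

$$\operatorname{dist}(x,Y_I)>\lambda\delta-\sqrt\mu\ge\sqrt{(n+1)\mu}.$$

Proposition 1(iii) gives $x\in F_I$. □

**Proof of Theorem 2(a).** Fix $u$ as in Lemma 7, and note that $u^*\alpha_j=1$ for all $j$. By real independence there are $\beta^0_1,\dots,\beta^0_m\in\mathbf C^n$ with

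$$\operatorname{Re}\,(\beta_j^0)^*\alpha_i=\delta_{ij}. \tag{8}$$

We look for $B$ with columns $b_j=u+\varepsilon\beta_j$, where $\varepsilon$ is a small real number and $\beta=(\beta_j)_j$ is close to $\beta^0$.

Fix an independent set $I$ of size $k\ge1$. For $t$ in the affine space $T=\{t\in\mathbf R^I:\sum_i t_i=1\}$, set

$$x(t)=\sum_{i\in I}t_i\alpha_i\in X_I,\qquad r=(\mathrm{Id}+\varepsilon^2B_IB_I^*)^{-1}x(t). \tag{9}$$

The vector $r$ is smooth in $(t,\varepsilon,\beta)$. Since $u^*x(t)=1$, we have $b_j^*r=1+\varepsilon\beta_j^*x(t)+O(\varepsilon^2)$. Hence

$$|b_j^*r|^2=1+2\varepsilon f_j(t,\varepsilon,\beta),$$

where $f_j$ is smooth, also across $\varepsilon=0$, and $f_j(t,0,\beta)=\operatorname{Re}\beta_j^*x(t)$. By (8), $f_j(t,0,\beta^0)$ equals $t_j$ for $j\in I$ and $0$ for $j\notin I$.

Consider the $k$ equations

$$f_i(t,\varepsilon,\beta)=\theta\qquad(i\in I) \tag{10}$$

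in the unknown $(t,\theta)\in T\times\mathbf R$. At $(\varepsilon,\beta)=(0,\beta^0)$ they have the solution $t_i=\theta=1/k$. The linearization $(\dot t,\dot\theta)\mapsto(\dot t_i-\dot\theta)_{i\in I}$ is invertible on the $k$-dimensional space where $\sum_i\dot t_i=0$. By the implicit function theorem, (10) has a solution depending continuously on $(\varepsilon,\beta)$ near $(0,\beta^0)$. On a smaller neighborhood, this solution also satisfies $\theta>0$ and $f_j<\theta$ for all $j\notin I$.

There are finitely many sets $I$, so one neighborhood serves them all. In it, first fix $\varepsilon>0$, and then choose $\beta$ so that any $n$ columns of $B$ are independent over $\mathbf C$. This is possible because such matrices are dense and $\beta\mapsto B$ is an affine bijection. The matrix $B$ is now fixed, and every $B_I$ under consideration is injective.

Return to a given $I$, with its solution $(t,\theta)$, and put $\tau_0=\sqrt{1+2\varepsilon\theta}$. Then $|b_i^*r|=\tau_0$ on $I$ and $|b_j^*r|<\tau_0$ off $I$. Define $s_i=\varepsilon^2b_i^*r$ on $I$ and $s_j=0$ elsewhere. By (9), $x(t)-Bs=r$. So $x(t)$ is regular for $I$ when $\lambda=2\tau_0$.

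By Lemma 9, the point $x(t)/(2\tau_0)\in X_I$ is interior to $E_I(1)$. Lemma 10 now applies to every independent $I$, including $\emptyset$. Take $\kappa_1$ to be the largest of the resulting constants. □

**Proof of Theorem 2(b).** Let $u$ be as in Lemma 7 and $b_j=\alpha_j(u)$. Since $B$ has rank $n$, there is $L>0$ with $\|r\|\le L\|B^*r\|_\infty$ for all $r$. Put $\kappa_2=1/L$ and let $\lambda\le\kappa_2\sqrt\mu$. By (7), every optimal residual has norm at most $\sqrt\mu/2$. The range of $B_I$ is $X_I$, so

$$\operatorname{dist}(x,X_I)\le\sqrt\mu/2\qquad\text{for } x\in E_I. \tag{11}$$

For $I=\emptyset$, Proposition 1 now gives $E_\emptyset\subset F_\emptyset$ with $F_\emptyset$ bounded, and all claims follow. Let $I$ be independent of size $k\ge1$.

*Step 1: a dual vector for $I$.* By (6) and real independence, $v\mapsto(\log|v^*a_j|)_{j=1}^m$ is a submersion at $u$. Its image therefore contains a neighborhood of its value at $u$. In particular, we can keep the coordinates in $I$ fixed and lower all the others slightly. As $|b_j^*v|=|v^*a_j|/|u^*a_j|$, this gives a vector $v^0$ with

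$$|b_i^*v^0|=1\quad(i\in I),\qquad |b_j^*v^0|<1\quad(j\notin I).$$

Let $G=B_I^*B_I$. For $\sigma\in\mathbf C^I$ and $\xi\in X_I^\perp$ put $v(\sigma,\xi)=B_IG^{-1}\sigma+\xi$. Then $v^0=v(\sigma^0,\xi^0)$, where $\sigma^0=B_I^*v^0$ has unimodular entries and $\xi^0$ is the projection of $v^0$ on $X_I^\perp$. Choose $0<\eta<1$ so that

$$|b_j^*v(\sigma,\xi)|<1\quad(j\notin I)\qquad\text{if }\ \|\sigma-\sigma^0\|_\infty<2\eta\ \text{ and }\ \|\xi-\xi^0\|<\eta. \tag{12}$$

*Step 2: many regular points.* Let $K=\tau\|G^{-1}\|_{\infty\to\infty}$. Let $U$ be the open set of points $x=B_Ic+\tau\xi$, with $c\in\mathbf C^I$ and $\xi\in X_I^\perp$, such that

$$\min_i|c_i|>2K/\eta,\qquad\|\operatorname{sgn}c-\sigma^0\|_\infty<\eta,\qquad\|\xi-\xi^0\|<\eta .$$

For such an $x$, let $s\in\mathbf C^I$ minimize (2) restricted to $I$. Its optimality condition is $G(c-s)=\tau\sigma$, where $\|\sigma\|_\infty\le1$ and $\sigma_i=\operatorname{sgn}s_i$ whenever $s_i\neq0$. Thus $\|c-s\|_\infty\le K$. So every $s_i$ is nonzero, and

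$$|\sigma_i-\operatorname{sgn}c_i|\le 2K/|c_i|<\eta .$$

The residual is $x-B_Is=\tau v(\sigma,\xi)$. By (12), $x$ is regular for $I$. Hence $U\subset E_I$.

The permitted vectors $c$ form a nonempty open subset of $\mathbf C^I$ that is stable under multiplication by real numbers at least $1$. Also, $(c,\xi)\mapsto x$ is a linear isomorphism. Therefore $V_R(U)\ge\gamma R^{2k}$ for some $\gamma>0$ and all large $R$.

*Step 3: few errors.* By (11) and Proposition 1(iii), $E_I\setminus F_I$ lies in the closed set

$$Z=\{x:\operatorname{dist}(x,X_I)^2\le\mu,\ \ \operatorname{dist}(x,Y_I)^2\le(k+1)\mu\}.$$

For each of the spaces $X_J$ making up $Y_I$, the function $\operatorname{dist}(x,X_I)+\operatorname{dist}(x,X_J)$ is a norm on $\mathbf C^n/(X_I\cap X_J)$. So $Z$ lies within a bounded distance of finitely many subspaces of dimension at most $k-1$, and $V_R(Z)=O(R^{2k-2})$.

It follows that $U\setminus Z$ is a nonempty open subset of $D_I$, and that

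$$V_R(D_I)\ge V_R(E_I)-O(R^{2k-2})\ge\gamma R^{2k}-O(R^{2k-2}).$$

Together with Proposition 1(i), this gives the order of growth and both statements in (5). □

The converse rests on the fact that an unbounded region forces a column of $B$ to line up with its atom. Replacing $C$ by its composition with the orthogonal projection onto the range of $B$ changes the criterion (3) by a term independent of $s$. We may thus assume that the range of $C$ lies in that of $B$.

**Lemma 11.** *Under this normalization, if $D_{\{j\}}$ is unbounded, then $Ca_j=d_jb_j$ for some $d_j\in\mathbf C$.*

**Proof.** Take $x_\nu\in D_{\{j\}}$ with $\|x_\nu\|\to\infty$. By Proposition 1(i), $x_\nu=t_\nu a_j+O(1)$ with $|t_\nu|\to\infty$. The optimal residuals have the form $r_\nu=Cx_\nu-z_\nu b_j$ with $z_\nu\in\mathbf C$. They lie in the range of $B$, and $B^*r_\nu$ is bounded by (7), so they are bounded. Dividing by $t_\nu$ gives $Ca_j-(z_\nu/t_\nu)b_j\to0$. The subspace $\mathbf Cb_j$ is closed, so it contains $Ca_j$. □

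**Proof of Theorem 3.** Normalize $C$ as above. If $C=0$, the minimizer is always $0$ and the conclusion holds. Assume $C\ne0$, and put $w_j=|d_j|^2$ with $d_j$ from Lemma 11. For either basis $\sum_j a_ja_j^*=\mathrm{Id}$, so

$$\sum_{j\in I_1}w_jb_jb_j^*=CC^*=\sum_{j\in I_2}w_jb_jb_j^*. \tag{13}$$

After exchanging the bases if necessary, $\sum_{I_1}w_j\ge\sum_{I_2}w_j$. We show that $E_{I_1}$ is empty.

Suppose that for some $x$ a minimizer $s$ has support $I_1$, and let $r$ be its residual. Define

$$h_j=-w_jb_j^*r\ \ (j\in I_1),\qquad h_j=w_jb_j^*r\ \ (j\in I_2),\qquad h_j=0\ \text{ otherwise}.$$

By (13), $Bh=0$. By (7), $h_j=-\tau w_j\operatorname{sgn}s_j$ on $I_1$ and $|h_j|\le\tau w_j$ on $I_2$. Since $C\ne0$, some $w_j$ with $j\in I_1$ is positive, so $h\ne0$. For small $t>0$,

$$\|s+th\|_1\le\|s\|_1-t\tau\sum_{I_1}w_j+t\tau\sum_{I_2}w_j\le\|s\|_1 .$$

Thus $s+th$ is a second minimizer, and $x\notin E_{I_1}$. □

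**Proof of Corollary 4.** Theorem 2(b) shows that (iii) implies (i), and (i) clearly implies (ii). Suppose that $m\ge2n$. Choose distinct points $\zeta_1,\dots,\zeta_m$ on the unit circle that include all $2n$th roots of unity, and let

$$a_j=n^{-1/2}(1,\zeta_j,\dots,\zeta_j^{n-1})^T.$$

By the Vandermonde formula, this dictionary is in general position. The solutions of $\zeta^n=1$ and those of $\zeta^n=-1$ give two disjoint orthonormal bases. By Theorem 3, (ii) fails. □

**Proof of Proposition 5.** Mairal and Yu (2012, Propositions 1 and 2 and Theorem 1) construct an invertible $B\in\mathbf R^{m\times m}$ and $y\in\mathbf R^m$ with the following property. As $\lambda$ varies, the real minimizer of $\|y-Bs\|^2+\lambda\|s\|_1$ runs through $(3^m+1)/2$ linear segments with distinct sign patterns, and no two of the nonzero patterns are opposite. Hence every pattern occurs up to sign. By scaling, each $I$ has a nonempty open interval $T_I\subset(0,\infty)$ such that, for $\lambda=1$ and data $ty$ with $t\in T_I$, the minimizer has support $I$.

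For real data the complex minimizer is the real one, because it is unique and taking real parts does not increase the criterion. Multiplying the data by a unimodular number multiplies the minimizer by the same number.

Choose $u$ with $u^*a_j\ne0$ for all $j$, and put $C=yu^*$. Then $E_I(1)$ contains the open set $\{x:|u^*x|\in T_I\}$. For $i\in I$, this set contains a multiple of $a_i$, so it meets $X_I$. For $I=\emptyset$ use the point $0$. Lemma 10 finishes the proof. □

## V. TWO EXAMPLES

**Spikes and sinusoids.** Let $n\ge2$, and take the union of the standard basis and the discrete Fourier basis, as in Donoho and Huo (2001). By Theorem 3, no problem (3) has unbounded agreement regions for all nonempty independent supports.

Let a nonempty set $S$ consist of a set $S_1$ of spikes and a set $S_2$ of sinusoids. Then

$$2\dim X_S\ge2\max(|S_1|,|S_2|)\ge|S|,$$

and $2\dim X_S=|S|$ requires $X_{S_1}=X_{S_2}$. A sinusoid has no zero coordinate, so this happens only when $S$ contains all $2n$ atoms. Thus deleting any single atom leaves a dictionary that satisfies (4), whether or not it is in general position. Both parts of Theorem 2 then hold for all of its independent supports.

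**Real scalars.** Theorem 2 fails over $\mathbf R$, already for $n=3$ and $m=5$. Suppose that for some $B\in\mathbf R^{3\times5}$ each of the ten triples $I$ is the support of a unique minimizer $s$ of (2), for some real $x$. Let $r$ be the corresponding residual.

Let $h\ne0$ be a real null vector of $B$, supported either on $I$ or on $I\cup\{j\}$ with $|b_j^Tr|=\tau$. For small $t$ of a suitable sign,

$$\tau\|s+th\|_1=r^TB(s+th)=\tau\|s\|_1,$$

which contradicts uniqueness. So no such $h$ exists. It follows that $B_I$ is invertible, and that $\pm r$ are vertices of the polytope $\{z:\|B^Tz\|_\infty\le\tau\}$ at which exactly the indices in $I$ are active. This gives 20 distinct vertices. But by Euler's formula, a three-dimensional polytope with at most 10 facets has at most 16 vertices.

## VI. CONCLUSIONS

The equivalence principle of Balan et al. (2005) extends from bases to all complex dictionaries satisfying (4), and in particular to any $2n-1$ atoms in general position. One associated $l^1$ problem gives agreement on balls of radius $\sqrt\mu$, which is optimal for supports of size less than $n$. Another gives agreement on a positive fraction of every $l^0$ region. For unbounded agreement regions on all supports of sizes $1$ to $n$, the bound $2n-1$ is exact, even with linear preprocessing.

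Several questions remain. The constants $\kappa_1,\kappa_2$ and the fraction in (5) depend on the dictionary, and we have not estimated them; the fraction may be very small. The obstruction in Theorem 3 involves supports of size $n$, so more atoms may be possible when only smaller supports matter. Finally, we have not determined how far beyond $2n-1$ one can go with bounded agreement regions and no preprocessing.
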